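\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\WW}{\mathcal W}
\newcommand{\EE}{\mathcal E}
\newcommand{\Al}{\mathcal A}
\newcommand{\g}{\mathfrak g}
\newcommand{\cc}{\mathrm{cc}}

\title{Linear Stability of Chen's Relation\\ for L\'evy Area and Brownian Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint law of a Brownian increment and its L\'evy area is unchanged when two independent samples are concatenated by Chen's relation and rescaled. Jelin\v{c}i\v{c}, Tao, Turner, Cass, Foster and Ni proved that this invariance characterises the law, and used it to train a generative model without data. Their error bound for approximate fixed points needs an exactly Gaussian increment, and compares areas only at identical increments.

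We prove that the characterisation is linearly stable in the ordinary Wasserstein metrics. Up to normalisation terms, the $\WW_p$ distance of a law from the Brownian law is comparable to the distance it moves under one concatenation. This holds for every $1<p<\infty$, both for L\'evy area and for signatures of any depth, and it fails for $p=1$. When $p>2$, the increment need not be Gaussian. For L\'evy area generators in dimension $d$, the best constant in $\WW_2$ is of order $\sqrt d$, up to a factor $\log d$.
\end{abstract}

\section{Introduction}

Numerical methods for stochastic differential equations gain accuracy by using more of the driving Brownian motion $W=(W^{(1)},\dots,W^{(d)})$ than its increments. With increments alone, the strong order cannot in general exceed $\frac12$ \cite{CC80}. The additional information is carried by the iterated integrals of $W$, which together form its \emph{signature}. The first of them that is not a function of the increment is the following.

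\begin{definition}
The L\'evy area of $W$ over $[0,1]$ is the antisymmetric matrix
\[
A=\frac12\int_0^1\big(W_t\otimes dW_t-dW_t\otimes W_t\big).
\]
\end{definition}

L\'evy area is traditionally approximated by truncating a series, as in \cite{Wik01}. Jelin\v{c}i\v{c} et al.\ \cite{JTT23} proposed to learn its law instead. Given independent samples $(V,Z)$ and $(V',Z')$ from a candidate law $\mu$, let $T\mu$ be the law of
\begin{equation}\label{eq:chen}
\Big(\tfrac1{\sqrt2}(V+V'),\ \tfrac12(Z+Z')+\tfrac14(V\otimes V'-V'\otimes V)\Big).
\end{equation}
The law $\nu$ of $(W_1,A)$ satisfies $T\nu=\nu$, and their ``Chen-training'' minimises a distance between $\mu$ and $T\mu$. Its justification is their uniqueness theorem: a mean zero fixed point of $T$ whose first marginal has finite variance is the law of a Brownian increment and its area. (The covariance must be normalised to the identity in order to single out $\nu$.)

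A trained model is only an approximate fixed point, so one needs a stable form of this theorem. For square integrable, mean zero laws with a standard Gaussian first marginal, it is shown in \cite{JTT23} that
\begin{equation}\label{eq:old}
\WW_{\mathrm{cond}}(\mu,\nu)\le(2+\sqrt2)\,\WW_{\mathrm{cond}}(\mu,T\mu),
\end{equation}
where $\WW_{\mathrm{cond}}$ is the $L^2$ transport cost over couplings in which the two increments are \emph{equal}. Under such couplings the last term of \eqref{eq:chen} cancels and $T$ is a contraction. However, closeness in $\WW_{\mathrm{cond}}$ is much stronger than closeness of the joint laws (Remark~\ref{rem:cond}), and it is joint laws that a discriminator compares.

Fixed point equations of this kind have a long history. On the first coordinate, uniqueness is P\'olya's characterisation of the Gaussian \cite{Pol23}. Its stability has been studied in the Kolmogorov metric, where \cite{Yan81} gives H\"older estimates. The map $V\mapsto(V+V')/\sqrt2$ is not a strict Wasserstein contraction, and for this reason the contraction method treats it in Zolotarev's ideal metrics \cite{NR04}. On nilpotent groups, exact fixed points belong to the theory of semistable laws \cite{HS01}. Under moment assumptions their uniqueness follows from the central limit theorem \cite{CR78,BB23} or from the invariance principle \cite{BFH09} used in \cite{JTT23}. Berry--Esseen bounds are also known \cite{BP96,BB23}, but they do not control the error after many concatenations by a small multiple of the initial Wasserstein error. To our knowledge, no linear Wasserstein stability estimate for the joint law has appeared.

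\subsection{Our contributions}

Our main result, Theorem~\ref{thm:main}, replaces the uniqueness theorem of \cite{JTT23} by a two-sided estimate. For L\'evy area and $p>2$ it reads
\[
\WW_p(\mu,\nu)\ \asymp\ \WW_p(\mu,T\mu)+|\E Z|+|\E\,V\otimes V-I_d|,
\]
for all laws $\mu$ for which the right-hand side lies below a given bound. The uniqueness theorem is the case in which the right-hand side vanishes. For $1<p\le2$ the same estimate holds with the last term replaced by the $\WW_p$ distance of $V$ from a standard Gaussian. We prove both statements for signatures of arbitrary depth, a setting to which \cite{JTT23} proposed extending Chen-training.

For the class of laws in \eqref{eq:old}, Theorem~\ref{thm:dim} gives
\[
\WW_2(\mu,\nu)\le C\sqrt d\,\log d\ \WW_2(\mu,T\mu)
\]
with an absolute constant $C$, and shows that the factor $\sqrt d$ is necessary. Proposition~\ref{prop:sharp} shows that the thresholds $p=1$ and $p=2$ are sharp.

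\subsection{Outline and Common Notation}

Section~\ref{sec:map} places L\'evy area and signatures in a common framework. Section~\ref{sec:stab} states the results and explains the method, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices. We use the following notation.
\begin{enumerate}[label=\arabic*)]
\item $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm, $\|X\|_p=(\E|X|^p)^{1/p}$, and $\P_X$ is the law of $X$.
\item $\WW_p(\mu,\mu')\in[0,\infty]$ is the infimum of $\|X-X'\|_p$ over all couplings of $\mu$ and $\mu'$.
\item $\gamma$ is the standard Gaussian law on $\R^d$, and $d\ge2$ throughout.
\item $X^1,X^2,\dots$ are independent copies of $X$.
\item For $1<p<\infty$ we put $q=p/(p-1)$ and $r=\min(p,2)$.
\end{enumerate}

\section{The Chen Map}\label{sec:map}

Let $\Al=\R\oplus\Al_1\oplus\dots\oplus\Al_N$, with $\Al_1=\R^d$, be one of the following graded algebras. Products of total degree above $N$ vanish.
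\begin{enumerate}[label=\arabic*)]
\item \emph{The area setting.} Here $N=2$, $\Al_2$ consists of the antisymmetric $d\times d$ matrices, and $vw=\frac12(v\otimes w-w\otimes v)$ for $v,w\in\Al_1$.
\item \emph{The signature setting.} Here $N\ge2$, $\Al_j=(\R^d)^{\otimes j}$, and the product is the tensor product.
\end{enumerate}
We write $x_j$ for the component of $x$ in $\Al_j$. The levels are orthogonal, and $|xy|\le\sqrt{N+1}\,|x||y|$. Let $\g$ be the Lie algebra generated by $\Al_1$ and let $G=\exp\g\subset\Al$. The dilations $D_\lambda$ and the homogeneous norm $\rho$ are given by
\[
(D_\lambda x)_j=\lambda^jx_j,\qquad \rho(x)=\max_{1\le j\le N}|x_j|^{1/j}.
\]
Wasserstein distances on $G$ always refer to the Euclidean norm of $\Al$.

Let $\nu_t$ be the law at time $t$ of the solution to $d\mathbf S=\mathbf S\circ dW$ started at $1$. We put $\nu=\nu_1$, and $S$ always denotes a random variable with law $\nu$. In the signature setting, $S$ is the Stratonovich signature of $W$ up to depth $N$. In the area setting we identify $1+v+z\in G$ with $(v,z)$, and then $S$ has the law of $(W_1,A)$.

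\begin{definition}[Chen map]
For a law $\mu$ on $G$ and $X\sim\mu$, let $T\mu$ be the law of $D_{1/\sqrt2}(X^1X^2)$.
\end{definition}

In the area setting this is \eqref{eq:chen}. If $n=2^k$, then $T^k\mu$ is the law of $D_{1/\sqrt n}(X^1\cdots X^n)$. Chen's relation gives $\nu_s*\nu_t=\nu_{s+t}$, so $T\nu=\nu$ by Brownian scaling.

We call a law in the area setting \emph{admissible} if it is square integrable, has mean zero and has first marginal $\gamma$. This is the class in \eqref{eq:old}.

\begin{remark}\label{rem:cond}
The right-hand side of \eqref{eq:old} can stay away from zero while $\WW_2(\mu,T\mu)\to0$. Partition $\R^d$ into cubes of diameter $\varepsilon$. On each cube $Q$, choose a measurable $\phi$ such that $\phi(W_1)$ and $A$ have the same law given $W_1\in Q$. The law $\mu$ of $(W_1,\phi(W_1))$ is admissible and $\WW_2(\mu,\nu)\le\varepsilon$, so $\WW_2(\mu,T\mu)=O(\varepsilon)$ by \eqref{eq:unif} below. On the other hand, $\E[A\mid W_1]=0$ gives $\WW_{\mathrm{cond}}(\mu,\nu)\ge\|A\|_2$. Hence $\WW_{\mathrm{cond}}(\mu,T\mu)\ge\|A\|_2/(2+\sqrt2)$.
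\end{remark}

\section{Stability under Chen's Relation}\label{sec:stab}

Dilating $\nu$, or adding a constant to the area, produces other fixed points of $T$. Any stability estimate must therefore contain normalisation terms.

\begin{definition}[Chen defect]
For a law $\mu$ on $G$ and $X\sim\mu$, put
\[
\EE_p(\mu)=\WW_p(\mu,T\mu)+|\E X_2-\E S_2|+\kappa_p(\mu),\qquad
\kappa_p(\mu)=\begin{cases}|\E\,X_1\otimes X_1-I_d|,&p>2,\\ \WW_p(\P_{X_1},\gamma),&p\le2.\end{cases}
\]
If one of the expectations does not exist, we set $\EE_p(\mu)=\infty$.
\end{definition}

The defect involves no samples of Brownian iterated integrals, since $\E S_2$ equals $0$ in the area setting and $\frac12I_d$ in the signature setting. For an admissible law it is just $\WW_p(\mu,T\mu)$.

\begin{theorem}[Linear stability under Chen's relation]\label{thm:main}
Let $1<p<\infty$ and $M>0$. In either setting there is a constant $C=C(d,N,p,M)$ with the following property. If $\mu$ is a law on $G$ with $\EE_p(\mu)\le M$, and $X\sim\mu$ satisfies
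\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^{2/j}\,\P(|X_j|>t)=0\qquad\text{for }3\le j\le N,
\end{equation}
then
\[
C^{-1}\EE_p(\mu)\le\WW_p(\mu,\nu)\le C\,\EE_p(\mu).
\]
\end{theorem}

Condition \eqref{eq:tail} is empty for L\'evy area, and finiteness of the $p$th moment is a conclusion. In the area setting, $Z$ may also take values in all of $\R^{d\times d}$, as in \cite{JTT23} (Remark~\ref{rem:sym}). A normalised law satisfying the hypotheses of their uniqueness theorem has $\EE_3(\mu)=0$, so that theorem is a special case.

Allowing $p$ to approach $1$ gives an almost linear bound for the Wasserstein-GAN loss $\WW_1$.

\begin{corollary}\label{cor:w1}
Let $0<\theta<1$. Every admissible $\mu$ with $\E|Z|^2\le M$ satisfies
\[
\WW_1(\mu,\nu)\le C(d,\theta,M)\,\WW_1(\mu,T\mu)^\theta .
\]
\end{corollary}
\begin{proof}
Let $p=2/(1+\theta)$. Applying $\|\cdot\|_p\le\|\cdot\|_1^\theta\|\cdot\|_2^{1-\theta}$ to a $\WW_1$-optimal coupling gives $\WW_p(\mu,T\mu)\le C\,\WW_1(\mu,T\mu)^\theta$, and this is bounded in terms of $d$, $\theta$ and $M$. Now use Theorem~\ref{thm:main} and $\WW_1\le\WW_p$.
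\end{proof}

To prove Theorem~\ref{thm:main}, we show that a high power of $T$ contracts \emph{towards $\nu$}. Given an optimal coupling of $X\sim\mu$ with $S$, we insert a third variable $Y$ which has sub-Gaussian homogeneous norm and almost the same increment as $X$. Long products of copies of $X$ and of $Y$ are then close by martingale cancellation. Products of copies of $Y$ and of $S$ are compared one factor at a time, and the Brownian factors already in place provide smoothing. Both errors are small multiples of $\WW_p(\mu,\nu)$.

The second comparison is Lindeberg's method, which was used for Wasserstein central limit theorems in \cite{Rio09,Zha18}. The gain from matching moments under Gaussian smoothing was studied on $\R^d$ in \cite{CN22}. Here we need a version for the hypoelliptic heat kernel that is linear in the distance between the two laws.

\subsection{Dependence on the Dimension}

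\begin{theorem}[Chen error bound for the joint law]\label{thm:dim}
Let $C_d$ be the least constant such that $\WW_2(\mu,\nu)\le C_d\,\WW_2(\mu,T\mu)$ for every admissible $\mu$. There are absolute constants $c,C>0$ such that
\[
c\sqrt d\le C_d\le C\sqrt d\,\log d\qquad(d\ge2).
\]
\end{theorem}

No bound on the defect is assumed here. The lower bound shows that the dimension-free constant in \eqref{eq:old} is particular to the conditional distance.

\subsection{Necessity of the Hypotheses}

\begin{proposition}\label{prop:sharp}
The following hold for every $d\ge2$.
\begin{enumerate}[label=\arabic*)]
\item There are admissible laws $\mu_L$ with $\WW_1(\mu_L,T\mu_L)\to0$ and $\liminf\WW_1(\mu_L,\nu)>0$ as $L\to\infty$.
\item In the area setting there are mean zero laws $\mu_L$, whose increments have covariance $I_d$, with $\WW_2(\mu_L,T\mu_L)\to0$ and $\liminf\WW_1(\mu_L,\nu)>0$.
\item For $N\ge3$ there is a law $\mu\ne\nu$ with $\EE_p(\mu)=0$ for all $p$, for which the expressions in \eqref{eq:tail} are bounded in $t$.
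\end{enumerate}
\end{proposition}

Thus Theorem~\ref{thm:main} fails at $p=1$, the covariance alone does not suffice for any $p\le2$, and the limit in \eqref{eq:tail} cannot be relaxed to a bound.

\section{Conclusion and Open Directions}\label{sec:end}

For a normalised generator, the Wasserstein distance between its output and one Chen concatenation of that output measures its true error up to constants, at every depth of the signature. For L\'evy area this complements \eqref{eq:old}, which draws a conditional conclusion from a conditional hypothesis.

Several questions remain. Our proof of Theorem~\ref{thm:main} argues by contradiction and does not show how the constant depends on $N$. We do not know whether the logarithm in Theorem~\ref{thm:dim} is needed. We have also not treated the characteristic function distances used as losses in \cite{JTT23}, for which the optimal modulus of stability would be of practical interest.

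\appendix

\section{Moment Estimates}\label{app:mom}

In Appendices \ref{app:mom}--\ref{app:main}, constants $C$ may depend on $d,N,p,M$, and any further dependence is shown by a subscript. We always write $n=2^k$ with $k\ge1$, and we put
\[
\beta=1-\tfrac1p\quad(p\le2),\qquad\beta=\tfrac12-\tfrac1p\quad(p>2).
\]

For independent copies of a pair $(X,Y)$, the identity $X^1X^2-Y^1Y^2=(X^1-Y^1)X^2+Y^1(X^2-Y^2)$ gives
\[
\|X^1X^2-Y^1Y^2\|_p\le C(\|X\|_p+\|Y\|_p)\|X-Y\|_p .
\]
Hence $T$ is $\WW_p$-Lipschitz on any set of laws with bounded $p$th moments, and maps it into another such set. By the triangle inequality, on such a set we have
\begin{equation}\label{eq:iter}
\WW_p(\mu,T^k\mu)\le C_k\,\WW_p(\mu,T\mu).
\end{equation}

We also need estimates that are uniform in $n$. For a random vector $\xi\in L^p$, define
\[
[\xi]_n=n|\E\xi|+\begin{cases}\sqrt n\,\|\xi\|_2+n^{1/p}\|\xi\|_p,&p>2,\\[2pt]
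\displaystyle\inf_{\xi=\xi'+\xi''}\big(\sqrt n\,\|\xi'\|_2+n^{1/p}\|\xi''\|_p\big),&p\le2.\end{cases}
\]
Suppose that $(P_i)$ and the copies $(\xi^i)$ are $\Al$-valued and adapted to a filtration $(\mathcal F_i)$, with $\xi^i$ independent of $\mathcal F_{i-1}$. Then
\begin{equation}\label{eq:mart}
\Big\|\max_{m\le n}\Big|\sum_{i=1}^mP_{i-1}\xi^i\Big|\Big\|_p\le C\,\Big\|\max_{i<n}|P_i|\Big\|_p\,[\xi]_n .
\end{equation}
Indeed, the mean of $\xi$ contributes $n|\E\xi|$, and the remainder is a martingale. By \cite{Bur73}, the maximal function of a martingale with differences $\Delta_i$ is bounded in $L^p$ by a constant times
\[
\Big\|\Big(\sum_i\E\big[|\Delta_i|^2\mid\mathcal F_{i-1}\big]\Big)^{1/2}\Big\|_p+\Big(\sum_i\|\Delta_i\|_p^p\Big)^{1/p},
\]
and for $p\le2$ either term alone suffices. In that case we use the first term for $\xi'$ and the second for $\xi''$. Both may be taken to be functions of $\xi$, by conditioning on $\xi$.

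For $\Al$-valued $\xi$, define the seminorm $\langle\xi\rangle_n=\sum_{j=1}^Nn^{-j/2}[\xi_j]_n$. Since $[\xi_j]_n\le n|\E\xi_j|+2n^{1/r}\|\xi_j\|_p$, the levels $j\ge2$ contribute at most $|\E\xi_2|+Cn^{-\beta}\|\xi\|_p$. Estimating the first level in two ways gives
\begin{align}
\langle\xi\rangle_n&\le2\sqrt n\,\|\xi_1\|_r+|\E\xi_2|+Cn^{-\beta}\|\xi\|_p,\label{eq:small}\\
\langle\xi\rangle_n&\le\sqrt n\,|\E\xi_1|+C\|\xi\|_{\max(p,2)}.\label{eq:bounded}
\end{align}

\begin{lemma}[Long products]\label{lem:prod}
Let $X,Y$ be $G$-valued random variables on one probability space, with $\langle X\rangle_n,\langle Y\rangle_n\le K$. Then $\|D_{1/\sqrt n}(X^1\cdots X^m)\|_p\le C_K$ for $m\le n$, and
\[
\WW_p(T^k\P_X,T^k\P_Y)\le C_K\,\langle X-Y\rangle_n .
\]
\end{lemma}
\begin{proof}
Take independent copies of the pair. Let $P^m=D_{1/\sqrt n}(X^1\cdots X^m)$, and define $Q^m$ from $Y$ in the same way. For $j\ge1$,
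\[
P^m_j=\sum_{l=1}^jn^{-l/2}\sum_{i=1}^mP^{i-1}_{j-l}X^i_l .
\]
Since $P^m_0=1$, induction on $j$ and \eqref{eq:mart} give $\|\max_m|P^m_j|\|_p\le C_K$, and likewise for $Q$. In $P^m_j-Q^m_j$ the summand becomes
\[
(P^{i-1}_{j-l}-Q^{i-1}_{j-l})X^i_l+Q^{i-1}_{j-l}(X^i_l-Y^i_l).
\]
A second induction gives $\|\max_m|P^m_j-Q^m_j|\|_p\le C_K\langle X-Y\rangle_n$.
\end{proof}

\begin{lemma}[Improvement of tails]\label{lem:tail}
Let $0<\alpha<p$ and $a=2^{-1/\alpha}$. Let $Z,Z',\widetilde Z$ be identically distributed random vectors, with $Z,Z'$ independent, and suppose that $\zeta=\widetilde Z-a(Z+Z')\in L^p$. If $t^\alpha\P(|Z|>t)\to0$, then $Z\in L^p$.
\end{lemma}
\begin{proof}
Put $F(t)=\P(|Z|>t)$ and $H(t)=F(t)^2+\P(|\zeta|>t)$. Treating the larger and the smaller of $|Z|,|Z'|$ separately gives
\begin{equation}\label{eq:rec}
F(t)\le2F\big((1-2\theta)t/a\big)+H(\theta t),\qquad0<\theta<\tfrac12 .
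\end{equation}
We have $H(t)=O(t^{-\min(2\alpha,p)})$. Choose $b>0$ such that $\alpha'=(1-b)\min(2\alpha,p)>\alpha$, and set $t_{i+1}=(1-2t_i^{-b})t_i/a$. For large $t_0$ this sequence grows geometrically, so $\sum_it_i^{-b}$ is small and $t_i\ge\frac12a^{-i}t_0$. In particular $2^iF(t_i)\to0$. Iterating \eqref{eq:rec} with $\theta=t_i^{-b}$ yields
\[
F(t_0)\le\sum_{i\ge0}2^iH(t_i^{1-b})=O(t_0^{-\alpha'}).
\]
Hence $Z\in L^s$ for some $s\in(\alpha,p]$.

Now fix $\theta$ such that $\lambda=(1-2\theta)/a$ satisfies $\lambda^s>2$. Iterating \eqref{eq:rec} gives $F(t)\le\sum_i2^iH(\theta\lambda^it)$. For $s'=\min(2s,p)$, both $\int_0^\infty t^{s'-1}H(t)\,dt$ and $\sum_i2^i\lambda^{-is'}$ are finite, so $Z\in L^{s'}$. Finitely many repetitions reach $p$.
\end{proof}

\begin{lemma}[A priori bound]\label{lem:apriori}
Under the hypotheses of Theorem~\ref{thm:main}, $\|X\|_p\le C$ and $|\E X_1|\le3\,\EE_p(\mu)$.
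\end{lemma}
\begin{proof}
The bound on $\kappa_p$ gives $\|X_1\|_r\le C$. The map $T$ multiplies $\E X_1$ by $\sqrt2$, which proves the second claim.

We bound $\|X_j\|_p$ by induction, starting at $j=1$ if $p>2$ and at $j=2$ otherwise. Couple $\widetilde X\sim\mu$ with $(X^1,X^2)$ so that $\|\widetilde X-D_{1/\sqrt2}(X^1X^2)\|_p\le M$. The terms $X^1_lX^2_{j-l}$ with $0<l<j$ are bounded in $L^p$, by independence and the induction hypothesis. Therefore
\begin{equation}\label{eq:level}
\big\|\widetilde X_j-2^{-j/2}(X^1_j+X^2_j)\big\|_p\le C .
\end{equation}
Lemma~\ref{lem:tail} with $\alpha=2/j$ shows that $X_j\in L^p$. Its tail hypothesis follows from $X_1\in L^2$ if $j=1$, from $X_2\in L^1$ if $j=2$, and from \eqref{eq:tail} otherwise.

The map $\P_Z\mapsto\P_{2^{-j/2}(Z^1+Z^2)}$ is $2$-Lipschitz for $\WW_p$. Iterating it $k$ times and using \eqref{eq:level} and \eqref{eq:mart}, we find
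\[
\|X_j\|_p\le Cn+Cn^{-j/2}[X_j]_n\le Cn+Cn^{-\beta}\|X_j\|_p .
\]
The last step uses $\|X_1\|_2\le C$ when $j=1$ and $|\E X_2|\le C$ when $j=2$. Fix $n$ with $Cn^{-\beta}\le\frac12$ to conclude.
\end{proof}

\section{Smoothing by the Heat Kernel}\label{app:smooth}

The first lemma is a known comparison with a dual Sobolev norm; see \cite{DNS09,Pey18}. We include its short proof.

\begin{lemma}\label{lem:dual}
Let $\pi_0,\pi_1$ be laws on $\Al$ with finite $p$th moments. If $|\int f\,d(\pi_1-\pi_0)|\le b\,\|\nabla f\|_{L^q(\pi_0)}$ for all $f\in C_c^\infty(\Al)$, then $\WW_p(\pi_0,\pi_1)\le pb$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem there is a vector field $v$ with $\|v\|_{L^p(\pi_0)}\le b$ and $\int f\,d(\pi_1-\pi_0)=\int\nabla f\cdot v\,d\pi_0$. The curve $\pi_t=(1-t)\pi_0+t\pi_1$ solves the continuity equation with velocity $v_t=v\,d\pi_0/d\pi_t$, and $\|v_t\|_{L^p(\pi_t)}\le(1-t)^{-1/q}b$. By \cite[Theorem 8.3.1]{AGS08}, $\WW_p(\pi_0,\pi_1)\le\int_0^1\|v_t\|_{L^p(\pi_t)}\,dt\le pb$.
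\end{proof}

Let $h_t$ be the density of $\nu_t$ with respect to Haar measure, and let $h=h_1$. Derivatives of $h$ are taken in exponential coordinates. Let $\|y\|_\cc$ be the Carnot--Carath\'eodory distance from $1$ to $y$. By homogeneity, $\|e^u\|_\cc$, $\rho(e^u)$ and $\rho(u)$ are comparable for $u\in\g$. We use the Gaussian bounds of \cite[Theorem IV.4.2]{VSC92} and \cite{Var90}: for $0<\tau<1$, $0\le l\le2$ and $1\le t\le2$,
\begin{equation}\label{eq:heat}
|\nabla^lh(y)|\le C_\tau e^{-(1-\tau)\|y\|_\cc^2/2},\qquad h_t(y)\ge C_\tau^{-1}e^{-(1+\tau)\|y\|_\cc^2/2}.
\end{equation}
The upper bound is stated there for left-invariant derivatives. Passing to coordinates introduces polynomial factors, which are absorbed by changing $\tau$. In particular, $\rho(S)^2$ has an exponential moment.

\begin{lemma}[Derivative bound]\label{lem:deriv}
There is $\Lambda=\Lambda(d,N,p)\ge1$ such that, for every $f\in C_c^\infty(\Al)$, the function $g(u)=\E f(e^uS)$ on $\g$ satisfies
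\[
|\nabla^lg(u)|\le\Lambda e^{\Lambda\rho(u)^2}\|\nabla f\|_{L^q(\nu_{1+s})}\qquad(l=1,2,3,\quad 0<s\le1/\Lambda).
\]
\end{lemma}
\begin{proof}
A first derivative can be written as
\[
\partial_ig(u)=\int_G\nabla f(y)\cdot\big((\partial_ie^u)e^{-u}y\big)\,h(e^{-u}y)\,dy .
\]
Further derivatives fall on polynomials or on $h$. Writing $\sigma=(h+|\nabla h|+|\nabla^2h|)/h$, we obtain
\begin{equation}\label{eq:score}
|\nabla^lg(u)|\le C\,\E\big[|\nabla f(e^uS)|\,(1+|u|+|S|)^m\,\sigma(S)\big]\qquad(l=1,2,3),
\end{equation}
where $m$ depends only on $N$. The triangle inequality gives $\|e^{-u}y\|_\cc^2\ge(1-\tau)\|y\|_\cc^2-\tau^{-1}\|e^u\|_\cc^2$. For small $\tau$, the upper bound in \eqref{eq:heat} therefore shows that \eqref{eq:score} is at most
\[
C_\tau e^{C_\tau\rho(u)^2}\int_G|\nabla f(y)|\,e^{-(1-3\tau)\|y\|_\cc^2/2}\,dy .
\]
Choose $\tau$ with $p(1-3\tau)>(p-1)(1+\tau)$. H\"older's inequality with respect to $\nu_{1+s}$ and the lower bound in \eqref{eq:heat} finish the proof.
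\end{proof}

\begin{proposition}[Contraction towards the Brownian law]\label{prop:contract}
Let $Y$ be a $G$-valued random variable coupled with $S$. Suppose that $R=\max(\rho(Y),\rho(S))$ satisfies $\E e^{R^2/K}\le2$ for some $K\ge1$, and put
\[
\eta=|\E Y_1|+|\E\,Y_1\otimes Y_1-I_d|+|\E Y_2-\E S_2| .
\]
If $\sqrt n\,\eta\le1$, then
\[
\WW_p(T^k\P_Y,\nu)\le C_K\big(k\,n^{-1/2}\|Y-S\|_p+\sqrt n\,\eta\big).
\]
In the area setting with $p=2$ and $\eta=0$, one may take $C_K=(d\Lambda K)^c$ with $c$ absolute.
\end{proposition}
\begin{proof}
\emph{One replacement.} Let $S'\sim\nu$ be independent of $(Y,S)$, let $\pi_s$ be the law of $(D_{\sqrt s}Y)S'$, and put $s_0=(2q\Lambda K)^{-1}$. We claim that
\begin{equation}\label{eq:one}
\WW_p(\pi_s,\nu_{1+s})\le C_K\big(s^{3/2}\|Y-S\|_p+\sqrt s\,\eta\big)\qquad(0<s\le s_0).
\end{equation}
Take $f\in C_c^\infty(\Al)$ with $\|\nabla f\|_{L^q(\nu_{1+s})}\le1$, and let $g$ be as in Lemma~\ref{lem:deriv}. Then
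\[
\int f\,d(\pi_s-\nu_{1+s})=\E\big[g(D_{\sqrt s}\log Y)-g(D_{\sqrt s}\log S)\big].
\]
Let $\nabla_j$ be the gradient in the $j$th level, and split $g=g_0+g_*$, where
\[
g_0(u)=g(0)+\nabla_1g(0)\cdot u_1+\tfrac12\nabla_1^2g(0)(u_1,u_1)+\nabla_2g(0)\cdot u_2 .
\]
Since $(\log x)_1=x_1$ and $(\log x)_2=x_2-\frac12x_1^2$, the contribution of $g_0$ is at most $C\Lambda\sqrt s\,\eta$.

For $w\in\g$ and $0\le t\le1$ we have $\rho(tw)\le\rho(w)$. Taylor's formula thus gives
\[
|\nabla_jg_*(w)|\le\Lambda e^{\Lambda\rho(w)^2}\times\begin{cases}|w|^2+|w-w_1|,&j=1,\\|w|,&j=2,\\1,&j\ge3.\end{cases}
\]
If $w=D_{\sqrt s}u$, then $|w|\le\sqrt s|u|$ and $|w-w_1|\le s|u|$, while the chain rule contributes $s^{j/2}$ at level $j$. Hence
\[
|\nabla(g_*\circ D_{\sqrt s})(u)|\le C\Lambda s^{3/2}(1+|u|)^2e^{\Lambda s\rho(u)^2}.
\]
On the segment from $\log S$ to $\log Y$ we have $\rho(u)\le c_NR$, where $c_N$ depends only on $N$. Enlarging $\Lambda$ by the factor $c_N^2$, also in the definition of $s_0$, we may bound the exponential there by $e^{\Lambda sR^2}$. Since $\log$ is a polynomial map, the contribution of $g_*$ is at most
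\[
C\Lambda s^{3/2}\,\E\big[|Y-S|(1+R)^{m'}e^{\Lambda sR^2}\big]\le2C\Lambda s^{3/2}\|Y-S\|_p\,\big\|(1+R)^{m'}\big\|_{2q},
\]
with $m'=m'(N)$. Here we used H\"older's inequality and $2q\Lambda s\le1/K$. Lemma~\ref{lem:dual} now gives \eqref{eq:one}.

\emph{Summing the replacements.} For $0\le i\le n$, let $H_i$ be the law of
\[
D_{1/\sqrt n}(Y^1\cdots Y^{n-i}S^{n-i+1}\cdots S^n).
\]
Then $H_0=T^k\P_Y$ and $H_n=\nu$. The products defining $H_i$ and $H_{i+1}$ share their first $n-i-1$ factors. This common part is independent of the rest, and is bounded in $L^p$ by \eqref{eq:bounded} and Lemma~\ref{lem:prod}. The given coupling of $Y$ and $S$ therefore yields $\WW_p(H_i,H_{i+1})\le C_Kn^{-1/2}\|Y-S\|_p$. We use this bound for $i<1/s_0$.

For $i\ge1/s_0$, the remaining parts of the two products have as their laws the images of $\pi_{1/i}$ and $\nu_{1+1/i}$ under $D_{\sqrt{i/n}}$. This dilation is $\sqrt{i/n}$-Lipschitz on $G$, so \eqref{eq:one} gives
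\[
\WW_p(H_i,H_{i+1})\le C_Kn^{-1/2}\big(i^{-1}\|Y-S\|_p+\eta\big).
\]
Summing over $i$ proves the estimate.

\emph{The constant in the area setting.} Let $p=2$ and $\eta=0$. The logarithm is $x\mapsto x-1$, so the constants $C$ and $m'$ in the first step are absolute. Moments of $R$ of a fixed order are polynomial in $K$, and $1/s_0\le C\Lambda K$. Finally, $Y_1$ and $Y_2$ are centred, so orthogonality bounds the $L^2$ norm of the common part by $1+\|Y\|_2+\|Y\|_2^2$. Every constant is thus polynomial in $d\Lambda K$.
\end{proof}

\section{Proof of the Chen-Stability Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:apriori}, the laws in question have bounded $p$th moments. Since $T\nu=\nu$ and $T$ is Lipschitz on such laws, $\WW_p(\mu,T\mu)\le C\,\WW_p(\mu,\nu)$. The other terms of $\EE_p$ obey the same bound by H\"older's inequality. This proves the lower estimate.

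Suppose that the upper estimate fails. Then there is a sequence of laws $\mu$ satisfying the hypotheses, along which
\[
\delta:=\WW_p(\mu,\nu)>0\qquad\text{and}\qquad\EE_p(\mu)=o(\delta).
\]
As $\delta\le C$, we have $\EE_p(\mu)\to0$. We suppress the index of the sequence. All limits and $o(\cdot)$ terms refer to it, with $n$ held fixed.

\medskip
\emph{Step 1: $\delta\to0$.} We first check that $\WW_r(\P_{X_1},\gamma)\to0$. For $p\le2$ this distance is $\kappa_p(\mu)$. For $p>2$ the laws $\P_{X_1}$ are relatively compact for $\WW_2$. Every limit has second moment $I_d$ and is invariant under $V\mapsto(V^1+V^2)/\sqrt2$. It is therefore centred, and equals $\gamma$ by the central limit theorem.

By gluing, couple $X$ and $S$ so that $\|X_1-S_1\|_r\to0$. Then $\langle X-S\rangle_n\le o(1)+Cn^{-\beta}$ by \eqref{eq:small}, and $\langle S\rangle_n\le C$ by \eqref{eq:bounded}. Lemma~\ref{lem:prod} and \eqref{eq:iter} give
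\[
\delta\le\WW_p(\mu,T^k\mu)+\WW_p(T^k\mu,T^k\nu)\le o(1)+Cn^{-\beta}.
\]
Since $n$ is arbitrary, $\delta\to0$.

\medskip
\emph{Step 2: an intermediate variable.} From now on, let $(X,S)$ be an optimal coupling and put $\Delta=X-S$, so that $\|\Delta\|_p=\delta$. We shall choose an event $B$, and set $Y=S$ on $B$ and $Y=X$ elsewhere. Then $Y$ takes values in $G$, $X-Y=\Delta\mathbf1_B$, and both $\|X-Y\|_p$ and $\|Y-S\|_p$ are at most $\delta$. We claim that $B$ can be chosen so that
\begin{equation}\label{eq:claim}
\P(B)\to0,\qquad\|X_1-Y_1\|_r=o(\delta),\qquad\E e^{\rho(Y)^2/C}\le C .
\end{equation}

If $p>2$, take $B=\{|\Delta|>1\}$. Then $\P(B)\le\delta$, $\|\Delta\mathbf1_B\|_2\le\delta^{p/2}$ and $\rho(Y)\le\rho(S)+1$, which proves \eqref{eq:claim}.

If $p\le2$, enlarge the probability space to carry $U\sim\gamma$ with $\|X_1-U\|_p=\kappa_p(\mu)=o(\delta)$. Put $L=\log(1/\delta)$, so that $L\to\infty$, and take $B=B'\cup B''$, where
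\[
B'=\big\{|\Delta|>\max(L,|\Delta_1|^2)\big\},\qquad B''=\big\{|X_1-U|>1+|U|+|S_1|\big\}.
\]
Markov's inequality gives $\P(B)\to0$. On $B'$ we have $|\Delta_1|\le|\Delta|^{1/2}\le|\Delta|/\sqrt L$, and on $B''$ we have $|\Delta_1|\le2|X_1-U|$. Hence
\[
\|X_1-Y_1\|_p\le\delta/\sqrt L+2\kappa_p(\mu)=o(\delta).
\]
Outside $B$ we have $|\Delta_1|\le1+2|U|+2|S_1|$ and $|\Delta|\le\min(|\Delta|,L)+|\Delta_1|^2$. Since $|\Delta_j|^{2/j}\le1+|\Delta|$ for $j\ge2$, it follows that, on the whole space,
\[
\rho(Y)^2\le C\big(1+\rho(S)^2+|U|^2+\min(|\Delta|,L)\big).
\]
Moreover $\E e^{\min(|\Delta|,L)}\le1+e^L\,\E|\Delta|\le2$. H\"older's inequality gives the last part of \eqref{eq:claim}.

By H\"older's and Jensen's inequalities, $(Y,S)$ satisfies the tail hypothesis of Proposition~\ref{prop:contract} with one $K$ for the whole sequence.

\medskip
\emph{Step 3: the moments of $Y$.} We have $\|X-Y\|_1\le\delta\,\P(B)^{1/q}=o(\delta)$. By Lemma~\ref{lem:apriori} and the definition of $\EE_p$, both $|\E Y_1|$ and $|\E Y_2-\E S_2|$ are therefore $o(\delta)$. Furthermore,
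\[
|\E\,Y_1\otimes Y_1-I_d|\le\begin{cases}\kappa_p(\mu)+\|X_1-Y_1\|_2\,(\|X_1\|_2+\|Y_1\|_2),&p>2,\\ \|Y_1-U\|_p\,(\|Y_1\|_q+\|U\|_q),&p\le2,\end{cases}
\]
which is $o(\delta)$ by \eqref{eq:claim}. Thus $\eta=o(\delta)$ in Proposition~\ref{prop:contract}.

\medskip
\emph{Step 4: conclusion.} By \eqref{eq:small}, \eqref{eq:claim} and Step 3, $\langle X-Y\rangle_n\le o(\delta)+Cn^{-\beta}\delta$. Together with \eqref{eq:bounded}, this shows that $\langle Y\rangle_n$ and $\langle X\rangle_n$ are eventually below a constant independent of $n$. We apply \eqref{eq:iter}, Lemma~\ref{lem:prod} and Proposition~\ref{prop:contract} to the three terms in
\[
\delta\le\WW_p(\mu,T^k\mu)+\WW_p(T^k\mu,T^k\P_Y)+\WW_p(T^k\P_Y,\nu),
\]
and obtain
\[
\delta\le o(\delta)+C\big(n^{-\beta}+k\,n^{-1/2}\big)\delta .
\]
Here $C$ does not depend on $n=2^k$. Fixing $k$ large enough gives a contradiction.
\end{proof}

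\begin{remark}\label{rem:sym}
In the area setting, suppose that $Z$ takes values in $\R^{d\times d}$, with $T$ defined by \eqref{eq:chen}. Then $T$ simply averages two copies of the symmetric part $Z^{\mathrm s}$. Lemma~\ref{lem:tail} gives $Z^{\mathrm s}\in L^p$, and the argument of Lemma~\ref{lem:apriori} gives
\[
\|Z^{\mathrm s}\|_p\le n\,\WW_p(\mu,T\mu)+C|\E Z|+Cn^{-\beta}\|Z^{\mathrm s}\|_p .
\]
Hence $\|Z^{\mathrm s}\|_p\le C\,\EE_p(\mu)$. Discarding $Z^{\mathrm s}$ commutes with $T$ and does not increase $\EE_p$, so the theorem extends to these laws.
\end{remark}

\section{Proof of the Dimension Bounds}\label{app:dim}

We work in the area setting with $p=2$. In this appendix, $c$ and $C$ are absolute constants.

\begin{lemma}\label{lem:poly}
Lemma~\ref{lem:deriv} holds with $\Lambda=d^c$.
\end{lemma}
\begin{proof}
Use the basis of $\g$ consisting of the $e_i$ and the $[e_i,e_j]$ with $i<j$. For a basis vector $\xi$, let $\xi^L$ and $\xi^R$ be the left- and right-invariant vector fields. Step-two Carnot groups satisfy the curvature-dimension inequality $CD(0,\rho_2,\kappa,\infty)$ of \cite{BG17}, and in this basis its constants are $\rho_2=\frac12$ and $\kappa=d-1$. Put $PF(x)=\E F(xS)$. Since $1+2\kappa/\rho_2\le4d$, the reverse log-Sobolev and Harnack inequalities of \cite[Propositions 3.1 and 3.4]{BB12} give
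\begin{align}
(\xi^LPF)^2&\le32d\,PF\,\big(P(F\log F)-PF\log PF\big),\label{eq:rls}\\
(PF(x))^{4/3}&\le P(F^{4/3})(y)\,\exp\big(8d\,\|y^{-1}x\|_\cc^2\big).\label{eq:harnack}
\end{align}
In \eqref{eq:rls}, $F$ is a positive constant plus a non-negative test function. In \eqref{eq:harnack}, $F$ is any bounded non-negative function.

At the identity, $\xi^LPF=-\int F\,\xi^Rh\,dy$. Since $\xi^Rh$ is integrable, we may let $F$ in \eqref{eq:rls} approach the indicator of $E=\{\pm\xi^Rh/h>t\}$, where $t>0$. This gives $\nu(E)\le e^{-t^2/(32d)}$, and hence $\|\xi^Rh/h\|_{L^{12}(\nu)}\le C\sqrt d$. The symmetry $h(y^{-1})=h(y)$ gives the same bound for $\xi^L$, and scaling gives both bounds for $h_{1/2}$.

For basis vectors $\xi,\zeta$ we have $\xi^R\zeta^Lh=(\xi^Rh_{1/2})*(\zeta^Lh_{1/2})$. Thus, for independent $S',S''\sim\nu_{1/2}$,
\[
\frac{\xi^R\zeta^Lh}{h}(S'S'')=\E\Big[\frac{\xi^Rh_{1/2}}{h_{1/2}}(S')\,\frac{\zeta^Lh_{1/2}}{h_{1/2}}(S'')\ \Big|\ S'S''\Big],
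\]
and the $L^{12}$ norm of this variable is at most $Cd$. Each coordinate vector field is a combination of at most $d$ left-invariant basis fields, and also of at most $d$ right-invariant ones, with coefficients that are constants or half-coordinates of the increment. It follows that $\|\sigma(S)\|_6\le d^c$.

The group law has degree two and $\dim\g\le d^2$, so the constant in \eqref{eq:score} is at most $d^c$. H\"older's inequality with exponents $(\frac32,6,6)$ now yields
\begin{equation}\label{eq:32}
|\nabla^lg(u)|\le d^c\,e^{\rho(u)^2}\,\|\nabla f(e^uS)\|_{3/2}\qquad(l=1,2,3).
\end{equation}
We have $\int\|\nabla f(yS)\|_2^2\,\nu_s(dy)=\|\nabla f\|_{L^2(\nu_{1+s})}^2$ and $\int\rho^2\,d\nu_s\le2ds$. By Markov's inequality, some $y$ satisfies both
\[
\|\nabla f(yS)\|_2^2\le3\|\nabla f\|_{L^2(\nu_{1+s})}^2\qquad\text{and}\qquad\rho(y)^2\le6ds .
\]
Any $x\in G$ is reached by a segment followed by one square loop in each coordinate plane, so $\|x\|_\cc\le3d^2\rho(x)$. Apply \eqref{eq:harnack} to $F=|\nabla f|^{3/2}$. For $s\le d^{-6}$ it gives
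\[
\|\nabla f(e^uS)\|_{3/2}\le Ce^{Cd^5\rho(u)^2}\|\nabla f\|_{L^2(\nu_{1+s})}.
\]
Together with \eqref{eq:32}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
\emph{Upper bound.} The map $T$ preserves admissibility. If $(V,Z)\sim\mu$, then $T^k\mu$ is the law of
\begin{equation}\label{eq:Tk}
\Big(\frac1{\sqrt n}\sum_{i\le n}V^i,\ \frac1n\sum_{i\le n}Z^i+\frac1n\sum_{i<j\le n}V^iV^j\Big).
\end{equation}
Couple $(V,Z)$ optimally with $(\widetilde V,\widetilde Z)\sim\widetilde\mu$, where $\widetilde\mu$ is also admissible. The linear parts of \eqref{eq:Tk} differ by at most $\WW_2(\mu,\widetilde\mu)$ in $L^2$. The variables $V^iV^j-\widetilde V^i\widetilde V^j$ with $i<j$ are orthogonal. Since $|vw|\le|v||w|/\sqrt2$, each has norm at most $\sqrt{2d}\,\|V-\widetilde V\|_2$. Hence, for every $k$,
\begin{equation}\label{eq:unif}
\WW_2(T^k\mu,T^k\widetilde\mu)\le(1+\sqrt d)\,\WW_2(\mu,\widetilde\mu).
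\end{equation}
Taking $\widetilde\mu=T\mu$ and telescoping, we get $\WW_2(\mu,T^k\mu)\le k(1+\sqrt d)\,\WW_2(\mu,T\mu)$.

Now couple $(V,Z)$ optimally with $S=(W_1,A)$, let $\delta=\WW_2(\mu,\nu)<\infty$, and put $Y=(V,A)$. By \eqref{eq:Tk}, $\WW_2(T^k\mu,T^k\P_Y)\le n^{-1/2}\delta$; this is the contraction behind \eqref{eq:old}. Proposition~\ref{prop:contract} applies to $(Y,S)$ with $\eta=0$. We may take $K=Cd^2$, because
\[
R^2\le|V|^2+|W_1|^2+\sum_{i\ne j}|A^{(i,j)}|,
\]
and the right-hand side is a sum of at most $2d^2$ variables, each with an exponential moment independent of $d$. Using Lemma~\ref{lem:poly}, we obtain
\[
\delta\le k(1+\sqrt d)\,\WW_2(\mu,T\mu)+d^c\,k\,2^{-k/2}\,\delta .
\]
The last coefficient is at most $\frac12$ for some $k\le C\log d$.

\medskip
\emph{Lower bound.} We construct a law whose two marginals are each preserved by $T$. Write $u\wedge v=u\otimes v-v\otimes u$. With independent standard Gaussian vectors $U_{m,i},U'_{m,i}$, put
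\[
Z=\sum_{m\ge0}\frac{2^{-m}}4\sum_{i=1}^{2^m}U_{m,i}\wedge U'_{m,i}.
\]
The series converges in $L^2$, and $\mu=\gamma\otimes\P_Z$ is admissible. Shifting the index $m$ shows that the second coordinate of \eqref{eq:chen} has law $\P_Z$. Replacing the first coordinate by an independent Gaussian vector therefore turns $T\mu$ into $\mu$, so that $\WW_2(\mu,T\mu)\le\sqrt{2d}$.

We distinguish $Z$ from $A$ by the operator norm; see \cite{DO26} for a study of the singular values of $A$. For a fixed square-summable sequence $(\lambda_l)$ and independent standard Gaussian vectors $U_l,U'_l$,
\begin{equation}\label{eq:op}
\lim_{d\to\infty}\frac1d\,\E\Big\|\sum_l\lambda_l\,U_l\wedge U'_l\Big\|_{\mathrm{op}}=\max_l|\lambda_l| .
\end{equation}
For finite sums this holds because the Gram matrix of the vectors $U_l/\sqrt d$, $U'_l/\sqrt d$ tends to the identity in $L^2$. The general case follows, since by orthogonality the terms with $l>m$ have total $L^2$ norm at most $\sqrt2\,d\,(\sum_{l>m}\lambda_l^2)^{1/2}$.

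For $Z$, the limit in \eqref{eq:op} is $\frac14$. For $i\ne j$, the entry $A^{(i,j)}$ is the integral of $\frac12\operatorname{sgn}(t-s)$ against $dW^{(i)}_s\,dW^{(j)}_t$. In $L^2([0,1]^2)$,
\[
\tfrac12\operatorname{sgn}(t-s)=\sum_{l\ge1\text{ odd}}\frac2{\pi l}\sin\big(l\pi(t-s)\big),
\]
and the functions $\sqrt2\cos(l\pi t)$, $\sqrt2\sin(l\pi t)$ with $l$ odd are orthonormal on $[0,1]$. This gives the classical expansion $A=\sum_{l\text{ odd}}(\pi l)^{-1}U_l\wedge U'_l$, for which the limit is $\frac1\pi$. The operator norm is $1$-Lipschitz, so $\WW_2(\mu,\nu)\ge(\frac1\pi-\frac14-o(1))\,d$. Therefore
\[
\liminf_{d\to\infty}\frac{C_d}{\sqrt d}\ge\frac1{\sqrt2}\Big(\frac1\pi-\frac14\Big)>0 .
\]
Since every $C_d$ is positive, the lower bound follows.
\end{proof}

\section{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix an integer $L\ge1$. Let $\Pi_0,\dots,\Pi_L$ be independent of each other and of $W$, where $\Pi_m$ is the difference of two independent Poisson processes of rate $2^{-m}/(2L)$. Then $\Pi_m(2\,\cdot)$ has the law of $\Pi_{m-1}$. The total jump rate of $\Pi_1,\dots,\Pi_L$ is at most $1/L$.

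1) Let $J$ be an antisymmetric matrix with $|J|=1$, put $\xi=\sum_{m=1}^L2^m\Pi_m(1)$, and let $\mu_L$ be the law of $(W_1,A+\xi J)$. Then $T\mu_L$ has the same description, with the sum taken over $0\le m\le L-1$. Consequently
\[
\WW_1(\mu_L,T\mu_L)\le\E|\Pi_0(1)|+2^L\,\E|\Pi_L(1)|\le2/L .
\]
The event that exactly one jump occurs gives $\E|\xi|\ge e^{-1/L}$. Since $\P(\xi\ne0)\le1/L$,
\[
\WW_1(\mu_L,\nu)\ge\E|A+\xi J|-\E|A|\ge e^{-1/L}-2\,\E|A|/L\longrightarrow1 .
\]

2) The L\'evy process $\ell=\sum_{m=1}^L2^{m/2}\Pi_m$ is centred and has variance one at time one. Let $\mu_L$ be the law of the increment and It\^o area of $(\ell,W^{(2)},\dots,W^{(d)})$ over $[0,1]$. It has mean zero and the required covariance. By Chen's relation, $T\mu_L$ has the same description, with the sum taken over $0\le m\le L-1$.

The two versions of $\ell$ differ by $\Pi_0-2^{L/2}\Pi_L$, which has variance $2/L$ at time one. The coordinates that involve $\ell$ are linear in $\ell$, so It\^o's isometry gives $\WW_2(\mu_L,T\mu_L)^2\le Cd/L$. However, $\P(\ell(1)=0)\ge e^{-1/L}\to1$, so the first marginal of $\mu_L$ stays away from $\gamma$.

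3) Take $0\ne J\in\g\cap\Al_N$ and a non-degenerate symmetric $(2/N)$-stable variable $\xi$ independent of $S$. Let $\mu$ be the law of $S\exp(\xi J)=S+\xi J$. The element $J$ is central and $2^{-N/2}(\xi^1+\xi^2)$ has the law of $\xi$, so $T\mu=\mu$. The first two levels are those of $S$, and hence $\EE_p(\mu)=0$. Finally $\P(|\xi|>t)\asymp t^{-2/N}$ for large $t$. This gives the tail bound and shows that $\mu\ne\nu$.
\end{proof}

\end{document}
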